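# Inconsistent-Label-Sets and Hidden Time Points: The Five Languages from Binary to Labeled Metric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Barber's labeled temporal networks extend binary disjunctive metric networks with inconsistent-label-sets (I-L-Sets), which forbid combinations of disjuncts. We ask which I-L-Sets can be replaced by hidden time points, and what the others add. Over unbounded rational time, with all binary disjunctive constraints available, we prove that any family of labeled networks expresses one of exactly five languages: the binary language, the full labeled language, or one of three incomparable languages between them. The four proper sublanguages are characterized both by operations on solutions and by the shapes of their I-L-Sets. Membership in each of them is coNP-complete. For a fixed family, every expressible relation has a network of size polynomial in its description. Of the 8192 interval relations of Allen, 188 belong to the binary language and 42 generate one intermediate language. Each of the remaining 7962, together with binary constraints, generates the full labeled language.

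## 1. Introduction

A network of binary metric constraints (Dechter, Meiri & Pearl, 1991) can be made more expressive in two ways. The first is to add a new kind of constraint. Barber (2000) labels each disjunct and allows sets of labels to be declared inconsistent. These *I-L-Sets* represent interval relations, logical dependencies and alternative contexts. The second way is to keep all constraints binary and add *hidden time points*, whose values are discarded once a solution is found.

This paper determines how much of the first way can be obtained by the second. It is well known that "interval $I$ is before or after interval $J$" is not a conjunction of binary constraints on the four endpoints (Gerevini & Schubert, 1995). Barber suggests that non-binary constraints are needed for such relations, and he leaves the expressive power of I-L-Sets for future work. However, the usual argument ignores hidden points, and hidden points can simulate every I-L-Set inside a fixed horizon. Complexity does not separate the two models either, since consistency is NP-complete in both. We therefore ask which I-L-Sets can be eliminated when there is no horizon, and how many different languages the remaining ones generate.

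The closest earlier results concern qualitative constraints. The 188 interval relations that are conjunctions of point relations form the pointisable class (van Beek & Cohen, 1990; Nebel & Bürckert, 1995). Bodirsky and Kára (2010) introduced an operation *pp*, which combines the early part of one solution with the remaining points of another, and its dual. Bodirsky, Chen and Wrona (2014, Theorem 3.2) gave a clausal form for the qualitative relations preserved by *pp*. Bodirsky, Greiner and Rydval (2022) showed that one ternary relation generates them. Two of our three intermediate languages are metric counterparts of these classes, and their defining operations are adapted from *pp* and its dual.

For metric constraints, previous classifications concern the cost of deciding consistency. Bodirsky, Martin and Mottet (2018) classify languages over the integers, with corrections by Pieper (2026). Their method of placing groups of points infinitely far apart also underlies ours. Dabrowski, Jonsson, Ordyniak and Osipov (2024) give running-time bounds that depend on the arity and the constants of the constraints. To our knowledge, neither the relations expressible by binary metric networks with hidden points nor the languages above them have been determined.

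We show that there are exactly five such languages (Table 1). Throughout, time is rational and unbounded, and all binary disjunctive constraints are available.

| Language | If one solution has a long pause, one may... | Sufficient I-L-Sets | A generator |
|---|---|---|---|
| $\mathcal B$ | perform all three operations below | none | none needed |
| $\mathcal S$ | insert that pause into any solution | bounded | $I\ne J$ |
| $\mathcal F$ | take the later part from any solution | forward | $z\ge\min(x,y)$ |
| $\mathcal P$ | take the earlier part from any solution | backward | $z\le\max(x,y)$ |
| $\mathcal A$ | (no condition) | arbitrary | $I\,\{b,bi\}\,J$ |

Table 1: The five languages. Any two of $\mathcal S,\mathcal F,\mathcal P$ intersect in $\mathcal B$ and together generate $\mathcal A$.

The classification (Theorem 8) comes with several further results:

- Expressibility never requires more than polynomial size, and recognizing each proper sublanguage is coNP-complete (Theorem 9).
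- Metric information and hidden points make no new Allen relation binary. All but 230 Allen relations generate the whole labeled model (Theorem 10).
- A relation is expressible by a binary network exactly when it can be written with I-L-Sets that are bounded and connected (Theorem 11).

Section 2 fixes the terminology. Section 3 introduces the operations on solutions, and Section 4 proves the classification. Sections 5, 6 and 7 apply it to intervals, logical expressions and contexts. Section 8 concludes.

## 2. Basic Concepts

Time points take values in $\mathbb Q$. An origin $T_0$, if present, is an ordinary point, and no point has to follow it unless a constraint says so.

An *elemental constraint* has the form $v-u\in\Delta$, where $\Delta$ is an interval with rational or infinite endpoints. Each finite endpoint may be open or closed. A *binary constraint* restricts $v-u$ to a finite, possibly empty, union of such intervals.

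**Definition 1 (Labeled networks).** A labeled network consists of finitely many binary constraints, whose disjuncts carry distinct labels, and a finite family of label sets, the I-L-Sets. A solution satisfies all the binary constraints and does not satisfy all the disjuncts named in any one I-L-Set. ◊

We use only this semantics of Barber's model, and none of its algorithms. Any elemental constraint $v-u\in\Delta$ can be given a label, by adding the binary constraint whose disjuncts are $\Delta$ and the pieces of its complement. We therefore regard an I-L-Set as an arbitrary finite set of elemental constraints that may not all hold.

**Definition 2 (Relations).** A relation $R$ on a finite set $X$ of points is the set of assignments $X\to\mathbb Q$ satisfying some Boolean formula over elemental constraints. The formula is a *description* of $R$. A number $M\ge1$ is a *bound* of the description if all its finite endpoints lie in $[-M,M]$. ◊

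Putting the complement of $R$ in disjunctive normal form shows that relations are exactly the solution sets of labeled networks. Relations are invariant under translation. By Fourier–Motzkin elimination, they are closed under projection.

**Definition 3 (Expressibility).** Let $\Gamma$ be a set of relations. A *$\Gamma$-network* is a finite conjunction of binary constraints and of relations from $\Gamma$ applied to tuples of points. It *expresses* the projection of its solution set to a chosen set of points. The other points are *hidden*. The language $\langle\Gamma\rangle$ *generated* by $\Gamma$ is the set of all relations expressed in this way. ◊

This is primitive positive definability from $\Gamma$ and the binary constraints. Substituting networks for constraints gives $\langle\langle\Gamma\rangle\rangle=\langle\Gamma\rangle$. We write $\mathcal B=\langle\emptyset\rangle$, and $\mathcal A$ for the set of all relations.

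We will often use the following *gap principle*. Suppose that an assignment splits $X$ into consecutive blocks separated by gaps longer than a bound $M$. Then the truth of an elemental constraint of the description that joins two blocks depends only on the order of those blocks. In particular, such gaps can be widened, or shortened to $M+1$, without changing any truth value.

## 3. Splicing Solutions

### 3.1 Splices and Cuts

**Definition 4 (Splices).** Let $r,t$ be assignments on $X$, and let $U\subseteq X$. For $\lambda\in\mathbb Q$, consider the assignment equal to $r$ outside $U$ and to $t+\lambda$ on $U$. We write $r\triangleright_U t\in R$ if this assignment belongs to $R$ for all sufficiently large $\lambda$. The set $U$ is a *cut* of $R$, with *witness* $r$, if $r\triangleright_U r\in R$. ◊

Every elemental constraint has a constant truth value for large $\lambda$. When we use a splice as an assignment, we take $\lambda$ sufficiently large. By the gap principle, a solution in which $U$ lies more than $M$ after all other points witnesses that $U$ is a cut.

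**Definition 5.** A relation $R$ belongs to the class

- $\mathcal S$ (*stretchable*) if $t\triangleright_U t\in R$,
- $\mathcal F$ (*replaceable future*) if $r\triangleright_U t\in R$,
- $\mathcal P$ (*replaceable past*) if $t\triangleright_U r\in R$,

whenever $r\triangleright_U r\in R$ and $t\in R$. ◊

The conditions hold trivially for $U=\emptyset$ and $U=X$. Reversing time exchanges $\mathcal F$ with $\mathcal P$ and preserves $\mathcal S$.

**Theorem 1.** Let $\mathcal K$ be $\mathcal S$, $\mathcal F$ or $\mathcal P$. If $\Gamma\subseteq\mathcal K$, then $\langle\Gamma\rangle\subseteq\mathcal K$. In particular, $\mathcal B\subseteq\mathcal S\cap\mathcal F\cap\mathcal P$.

***Proof:*** If $U$ separates the two points of a binary constraint, all splices at $U$ give that constraint the same truth value. Thus binary constraints lie in $\mathcal K$. Splicing commutes with restriction to the arguments of a constraint. Hence the solution set $Q$ of a $\Gamma$-network, on its full point set $V$, lies in $\mathcal K$.

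Let $R$ be the projection of $Q$ to $X$, and let $M$ be a bound for $Q$. Suppose that $r\triangleright_U r\in R$ and $t\in R$, with $\emptyset\ne U\ne X$. Shift $r$ on $U$ until it is a solution of $R$ in which $U$ lies more than $|V|M$ after $X\setminus U$. Extend this solution to $r'\in Q$, and extend $t$ to $t'\in Q$.

The hidden points of $r'$ divide the long gap into fewer than $|V|$ pieces, so one piece is longer than $M$. The set $W$ of points after that piece is a cut of $Q$ with witness $r'$, and $W\cap X=U$. The splice at $W$ required by $\mathcal K$ therefore belongs to $Q$. Its projection is the required splice at $U$. ◊

### 3.2 Shapes of Inconsistent-Label-Sets

**Definition 6.** An I-L-Set is:

- *bounded* if all its intervals are bounded;
- *local* if it is bounded and its constraints, viewed as edges, form a connected graph on some point set $C$ (possibly one point and no edges);
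- *forward* if it consists of a local set on $C$ and any number of lower bounds $z-x\ge c$ or $z-x>c$, each with $x\in C$;
- *backward* if it has the same form with upper bounds in place of lower bounds. ◊

**Theorem 2.** If all I-L-Sets of a labeled network are bounded, its solution set is in $\mathcal S$. If all are forward, it is in $\mathcal F$. If all are backward, it is in $\mathcal P$.

***Proof:*** By Theorem 1, it suffices to consider the relation $R$ that forbids one I-L-Set. Let $r\triangleright_U r\in R$ and $t\in R$. A bounded constraint that holds in a splice cannot cross $U$. So if every member of a bounded set held in $t\triangleright_U t$, every member would hold in $t$, which is impossible.

Suppose that every member of a forward set holds in $r\triangleright_U t$. By connectedness, $C$ lies on one side of the cut. If $C\subseteq U$, the lower bounds force each $z$ into $U$, and all members hold in $t$. If $C\cap U=\emptyset$, all members hold in $r\triangleright_U r$. Both cases are contradictions. Backward sets follow by time reversal. ◊

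### 3.3 Three Elementary Relations

A *bit at $x$* is a point $a$ with $a-x\in\{0,1\}$. We identify it with the value $a-x$.

**Definition 7.**

- LINK says that a bit at $x$ equals a bit at $y$. It does not restrict $y-x$.
- EARLY says that if a bit at $x$ equals 1, then $z\le x$.
- LATE says that if a bit at $x$ equals 1, then $z\ge x$. ◊

By Theorem 2, LINK is in $\mathcal S$, EARLY is in $\mathcal F$ and LATE is in $\mathcal P$.

None of them belongs to a second class. For LINK, let $U$ consist of $y$ and its bit, and take both bits 0 in $r$ and both bits 1 in $t$. For EARLY, let $U=\{z\}$, and take the bit 0 in $r$ and 1 in $t$. LATE is symmetric. Thus the three classes are pairwise incomparable, and $\mathcal B,\mathcal S,\mathcal F,\mathcal P,\mathcal A$ are distinct.

## 4. Expressing Relations Through Hidden Points

We show that a violation of any splicing condition yields an elementary relation, and that each elementary relation generates its whole class. In statements about size, numbers are written in binary.

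### 4.1 Constraints Within a Horizon

The next construction uses standard devices, and we do not claim it as new. See Planken (2007) for translations into binary networks, and Dabrowski et al. (2024) for related numerical encodings.

**Theorem 3.** Let $\varphi$ be a description, $o$ one of its points, and $H>0$. The relation "$\varphi$ holds and every point is within $H$ of $o$" is expressed by a binary network of polynomial size.

***Proof:*** We first restrict offsets $(y_1-o,\dots,y_k-o)$ to the rows of a finite table $(a_{ij})$, $1\le i\le m$. Choose $K>2\max|a_{ij}|$, add a hidden point $w$, and impose, for each $j$,
$$w-o\in\{K,2K,\dots,mK\},\qquad y_j-o\in\{a_{ij}:i\le m\},\qquad w-y_j\in\{iK-a_{ij}:i\le m\}.$$
Every row gives a solution. Conversely, if $w-o=iK$ and $y_j-o=a$, then $iK-a=i'K-a_{i'j}$ for some $i'$. The choice of $K$ forces $i'=i$ and $a=a_{ij}$. In particular, Boolean gates on bits at $o$ have networks of constant size.

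Next we compute the truth value of $v-u\in\Delta$ in a bit $b$ at $o$. Put $K=5H$ and $N=[-2H,2H]$, so that $v-u\in N$. A table gives a point $w=o+Kb$. The constraints $v'-v\in\{0,K\}$ and $|v'-w|\le H$ then force $v'=v+Kb$. Since $N$ and $K+N$ are disjoint, the constraint
$$v'-u\in(N\setminus\Delta)\cup\bigl(K+(N\cap\Delta)\bigr)$$
says that $b=1$ exactly when $v-u\in\Delta$. Finally, evaluate $\varphi$ with gates and require the output to be 1. ◊

### 4.2 Obtaining the Elementary Relations

**Theorem 4.** Let $R$ be a relation.

i) If $R\notin\mathcal F$, then $\langle R\rangle$ contains LINK or LATE.

ii) If $R\notin\mathcal P$, then $\langle R\rangle$ contains LINK or EARLY.

iii) If $R\notin\mathcal S$, then $\langle R\rangle$ contains EARLY or LATE.

***Proof:*** Call a finite union of intervals *long* if it is unbounded above. We use two constructions.

*Switch construction.* Suppose that we can express $q-p\in G_e$, where $e$ is a bit at $p$ or at $q$, the set $G_0$ is long, and $G_1$ is nonempty and not long. Choose $c\in G_1$ and $K>\sup G_1$ with $[K,\infty)\subseteq G_0$. Add the constraint $q-p\in\{c\}\cup[K,\infty)$. Now $e=1$ allows exactly $q-p=c$, while $e=0$ allows every $q-p\ge K$.

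If $e$ is at $p$, add $z\le q-c$ and hide $q$. This expresses EARLY. If $e$ is at $q$, add $z\ge p+c$ and hide $p$. This expresses LATE.

*Link construction.* Suppose that we can express $q-p\in D_{ab}$, where $a$ is a bit at $p$ and $b$ is a bit at $q$. Suppose also that $D_{00}$ and $D_{11}$ are long and $D_{01}$ is not. Add $q-p\ge K$, with $K$ larger than all finite endpoints of the four sets. Impose the relation a second time, on $p,q$ and the complemented bits $1-a,1-b$.

The first copy excludes $ab=01$ and the second excludes $ab=10$. The result is exactly "$q-p\ge K$ and $a=b$". Two copies of this relation, sharing a hidden $q$ and a hidden $b$, express LINK.

*Application to $R$.* Let $U,r,t$ violate the relevant condition of Definition 5. Choose $p\notin U$ and $q\in U$, and add bits $a$ at $p$ and $b$ at $q$. Using tables, require the offsets of $X\setminus U$ from $p$ to be those of $r$ if $a=0$ and those of $t$ if $a=1$. Do the same for $U$, $q$ and $b$. Impose $R$ and hide all points except $p,q,a,b$.

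We obtain a relation $q-p\in D_{ab}$ in which $D_{00}$ is long and $D_{11}$ is nonempty. The sets $D_{01}$ and $D_{11}$ are long exactly when $r\triangleright_U t\in R$ and $t\triangleright_U t\in R$, respectively. There are three relevant cases.

- Neither $D_{01}$ nor $D_{11}$ is long. Hide $a$. The switch construction, with $G_b=D_{0b}\cup D_{1b}$, gives LATE.
- $D_{11}$ is long and $D_{01}$ is not. The link construction gives LINK.
- $D_{01}$ is long and $D_{11}$ is not. Fix $b=1$. The switch construction, with $G_a=D_{a1}$, gives EARLY.

The first two cases prove (i), and the first and third prove (iii). Time reversal gives (ii). ◊

**Theorem 5.** Any two of LINK, EARLY and LATE express every relation, by a network of size polynomial in its description.

***Proof:*** EARLY and LATE together express LINK. Indeed, take bits $a$ at $p$ and $b$ at $q$, and a hidden point $z$ with $a=0\Rightarrow z\le p$ and $b=1\Rightarrow z\ge q$. Then $D_{01}=(-\infty,0]$ and the other three sets are $\mathbb Q$, so the link construction applies.

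By time reversal, it remains to treat LINK and EARLY. Rewrite the description as an and/or formula over inequalities $v-u\le c$ and $v-u<c$. For each inequality, take a bit at $u$ and a hidden point $z$ with $z\ge v-c$, or $z>v-c$ in the strict case. Apply EARLY to $u$, this bit and $z$. The effect is that the inequality must hold when the bit is 1, and nothing is required otherwise.

Link all these bits to bits at one hidden point, and impose the and/or formula there by Theorem 3. Since the formula is monotone, the network expresses the given relation. ◊

### 4.3 The Skeleton of a Relation

**Definition 8.** Let $R$ be nonempty. Write $x\preceq y$ if $x-y$ is bounded above on $R$. This preorder is the *skeleton* of $R$. A set $U$ is *final* if $x\in U$ and $x\preceq y$ imply $y\in U$. ◊

Let $n=|X|$, let $M_0$ be a bound for $R$, and put $M=nM_0$. If a solution has $x-y>M$, it has a gap longer than $M_0$ between $y$ and $x$. Then some cut contains $x$ and not $y$, and so $x-y$ is unbounded above. This has two consequences:

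- Every solution satisfies the *skeleton constraints* $x-y\le M$, for all $x\preceq y$.
- If $x\not\preceq y$, some cut $U_{xy}$ contains $x$ and not $y$.

Every cut is clearly final. For stretchable relations the converse holds.

**Theorem 6.** If $R\in\mathcal S$ is nonempty and $U$ is final, then $t\triangleright_U t\in R$ for every $t\in R$.

***Proof:*** Let $W,W'$ be cuts and let $t\in R$. Shift $t$ on $W$ by a large $\lambda$, exceeding $M$ plus the diameter of $t$. Then shift the result on $W'$ by a large $\mu\ge\lambda$. Since $R\in\mathcal S$, both steps produce solutions.

In the last solution, each of $W\cup W'$ and $W\cap W'$ lies more than $M$ after its complement. Thus cuts are closed under union and intersection. They include $\emptyset$ and $X$. A final set satisfies
$$U=\bigcup_{x\in U}\ \bigcap_{y\notin U}U_{xy},$$
so it is a cut, and Definition 5 applies. ◊

### 4.4 The Reconstruction Process

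**Theorem 7.** The following inclusions hold, with networks of size polynomial in the description of the relation:
$$\mathcal S\cap\mathcal F\subseteq\mathcal B,\qquad \mathcal F\subseteq\langle\mathrm{EARLY}\rangle,\qquad \mathcal P\subseteq\langle\mathrm{LATE}\rangle,\qquad \mathcal S\subseteq\langle\mathrm{LINK}\rangle.$$

***Proof:*** The empty relation is in $\mathcal B$, so let $R$ be nonempty. Keep $n$ and $M$ from Section 4.3, and put $L=(n+1)M$.

Given an assignment $s$, split $X$ at all gaps longer than $M$. This gives *clusters* $C_1,\dots,C_k$ in time order, each of diameter at most $(n-1)M$. Put $U_i=C_i\cup\dots\cup C_k$, with $U_{k+1}=\emptyset$. If $s$ satisfies the skeleton constraints, every $U_i$ is final.

A *snapshot of $z$ from $x$* is a hidden point $z'$ subject to the binary constraints
$$|z'-x|\le L,\qquad z'-z\in(-\infty,-2L)\cup\{0\}\cup(2L,\infty).$$
If $|z-x|\le L$, they force $z'=z$. Otherwise they allow $z'$ to be whichever of $x\pm L$ is farther from $z$. Call these the *standard* values. With standard values, $|z'-x|<L$ holds exactly when $|z-x|<L$.

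*i) Suppose $R\in\mathcal S\cap\mathcal F$.* For $x\in X$, consider the following condition on $s$.

> $\mathrm{Win}(x)$: some $t\in R$ has $t(z)=s(z)$ whenever $|s(z)-s(x)|<L$.

We claim that $R$ is the conjunction of the skeleton constraints and all the conditions $\mathrm{Win}(x)$. Solutions satisfy them, with $t=s$.

Conversely, let $s$ satisfy them. For each $i$, some $t_i\in R$ agrees with $s$ on $C_i$. Put $r_1=t_1$ and $r_i=r_{i-1}\triangleright_{U_i}t_i$. By Theorem 6, the solution $r_{i-1}$ witnesses the cut $U_i$. Since $R\in\mathcal F$, we get $r_i\in R$. The solution $r_k$ is a translate of $s$ on each cluster, and it has the clusters in the same order with gaps longer than $M$. Hence $s\in R$ by the gap principle.

To express $\mathrm{Win}(x)$, take for each $z\in X$ a snapshot $z'$ from $x$ and another hidden point $z''$. Use Theorem 3, with horizon $L+n(M+1)$ around $x$, to require that:

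- the points $z''$ satisfy the description of $R$;
- $z''=z'$ whenever $|z'-x|<L$.

In any solution of this network, $t(z)=z''$ establishes $\mathrm{Win}(x)$.

Conversely, let $t$ establish $\mathrm{Win}(x)$. List $s(x)+L$ and the values of $t$ above it in increasing order, and shorten each step longer than $M+1$ to $M+1$. Do the same below $s(x)-L$. The result is a solution within the horizon that still establishes $\mathrm{Win}(x)$. Use it for the points $z''$, and give the snapshots their standard values.

*ii) Suppose $R\in\mathcal F$.* We strengthen the condition.

> $\mathrm{Fwd}(x)$: some $t\in R$ has $t(z)=s(z)$ whenever $|s(z)-s(x)|<L$, and $t(z)\ge s(x)+L$ whenever $s(z)\ge s(x)+L$.

We claim that $R$ is the conjunction of these conditions. Again, solutions satisfy them.

Conversely, let $s$ satisfy them. Taking $x\in C_i$ gives a solution $t_i$ that agrees with $s$ on $C_i$ and places $U_{i+1}$ more than $M$ after $C_i$. Define $r_i$ as in (i). We show by induction that $r_i\in R$, that $r_i$ is a translate of $s$ on each of $C_1,\dots,C_i$, and that it places $C_1,\dots,C_i,U_{i+1}$ in this order with gaps longer than $M$.

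This holds for $r_1=t_1$. If it holds for $r_{i-1}$, then $r_{i-1}$ witnesses the cut $U_i$, so $r_i\in R$. The choice of $t_i$ gives the other two properties. For $i=k$, the gap principle gives $s\in R$.

To express $\mathrm{Fwd}(x)$, add to the network for $\mathrm{Win}(x)$ a bit $e_z$ at $x$ for each $z$. Impose
$$z''-x<L\ \Rightarrow\ e_z=1,\qquad\qquad e_z=1\ \Rightarrow\ z-x<L.$$
The first implication uses Theorem 3. The second uses EARLY, as in the proof of Theorem 5. Once $e_z$ is hidden, they say exactly that $z\ge x+L$ implies $z''\ge x+L$. The shortening in (i) preserves this property, so the network expresses $\mathrm{Fwd}(x)$. Time reversal gives the statement for $\mathcal P$.

*iii) Suppose $R\in\mathcal S$.* Let $v_j-u_j\in\Delta_j$, $1\le j\le m$, be the elemental constraints of the description. The *type* of a solution is the vector $\tau\in\{0,1\}^m$ of their truth values. For each type of a solution, let $R_\tau$ be defined by the skeleton constraints and the conditions
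$$|v_j-u_j|<L\ \Rightarrow\ \text{the truth value of }(v_j-u_j\in\Delta_j)\text{ is }\tau_j\qquad(1\le j\le m).\tag{e1}$$
We claim that $R=\bigcup_\tau R_\tau$. Each solution belongs to the set for its own type.

Conversely, let $s\in R_\tau$, and take $t\in R$ of type $\tau$. By Theorem 6, we can shift $t$ successively on $U_2,\dots,U_k$ by large amounts and remain in $R$. The result has the clusters of $s$ in the right order, with gaps longer than $M$. Inside each cluster, both the result and $s$ give the elemental constraints the values $\tau_j$. Hence $s\in R$.

To express the union, use Theorem 3 to place a hidden solution of $R$ within $n(M+1)$ of a hidden point $o$, and record its type in bits at $o$. Every type can occur, since gaps can be shortened. Link the $j$th bit to a bit at $u_j$, and take a snapshot $v_j'$ of $v_j$ from $u_j$. By Theorem 3, require this bit to be the truth value of $v_j'-u_j\in\Delta_j$ whenever $|v_j'-u_j|<L$. By the properties of snapshots, this expresses (e1). Finally, add the skeleton constraints.

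Each construction uses polynomially many gadgets of polynomial size. ◊

### 4.5 The Five Languages

**Theorem 8.** For every set $\Gamma$ of relations, $\langle\Gamma\rangle$ is exactly one of
$$\mathcal B,\qquad \mathcal S=\langle\mathrm{LINK}\rangle,\qquad \mathcal F=\langle\mathrm{EARLY}\rangle,\qquad \mathcal P=\langle\mathrm{LATE}\rangle,\qquad \mathcal A.$$
Any two of $\mathcal S,\mathcal F,\mathcal P$ intersect in $\mathcal B$ and together generate $\mathcal A$.

***Proof:*** The three equalities follow from Theorems 1, 2 and 7. Section 3.3 shows that the five classes are distinct. Now count the elementary relations in $\langle\Gamma\rangle$.

- If there are none, Theorem 4 gives $\Gamma\subseteq\mathcal S\cap\mathcal F$. Then $\langle\Gamma\rangle=\mathcal B$ by Theorem 7.
- If there is exactly one, $\langle\Gamma\rangle$ contains the class $\mathcal K$ that it generates. By Theorem 4, a relation of $\langle\Gamma\rangle$ outside $\mathcal K$ would yield a second elementary relation. So $\langle\Gamma\rangle=\mathcal K$.
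- If there are at least two, $\langle\Gamma\rangle=\mathcal A$ by Theorem 5.

The intersection of two intermediate classes is closed under expressibility by Theorem 1. It is therefore one of the five languages, and it can only be $\mathcal B$. Their union generates $\mathcal A$ by Theorem 5. ◊

In particular, any single relation of an intermediate class that is not in $\mathcal B$ generates that entire class.

### 4.6 Analysis of Size and Complexity

**Theorem 9.**

i) For each fixed $\Gamma$, every $R\in\langle\Gamma\rangle$ is expressed by a $\Gamma$-network of size polynomial in any given description of $R$.

ii) For each of $\mathcal B,\mathcal S,\mathcal F,\mathcal P$, deciding from a description whether $R$ belongs to that class is coNP-complete.

***Proof:*** Each elementary relation in $\langle\Gamma\rangle$ has a fixed $\Gamma$-network. Substituting these into the constructions of Theorems 5 and 7 proves (i).

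For (ii), guess a set $U$ at which the splicing condition fails. Membership of a splice in $R$ is evaluated from the description, with each constraint crossing $U$ replaced by its limiting truth value. The existence of violating $r,t$ is thus the satisfiability of a description on two copies of $X$. This is in NP: guess an interval for each elemental constraint or its complement, and check the resulting non-disjunctive network. So the three intermediate classes, and $\mathcal B=\mathcal S\cap\mathcal F$, are recognizable in coNP.

For hardness, take a propositional formula and read its variables as constraints $y_i-o>0$. Conjoin it with LINK and EARLY on fresh, disjoint points. If the formula is unsatisfiable, the relation is empty and belongs to all four classes. Otherwise it expresses both LINK and EARLY, and belongs to none. ◊

Part (i) is a statement about size. For $\mathcal B$ and $\mathcal S$, the construction needs the skeleton of $R$, which we do not claim to compute in polynomial time.

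## 5. Interval-Based Constraints

An Allen relation is a set of basic relations between two intervals (Allen, 1983). We regard it as a relation on $X=\{I^-,I^+,J^-,J^+\}$ that includes $I^-<I^+$ and $J^-<J^+$. Nine basic relations form the grid of Table 2. We assign $b$ and $m$ the row and column of $o$, and we assign $bi$ and $mi$ those of $oi$.

| | $I^+<J^+$ | $I^+=J^+$ | $I^+>J^+$ |
|---|---|---|---|
| $I^-<J^-$ | $o$ | $fi$ | $di$ |
| $I^-=J^-$ | $s$ | $e$ | $si$ |
| $I^->J^-$ | $d$ | $f$ | $oi$ |

Table 2: The basic relations in which the interiors of the intervals intersect

**Theorem 10.** Of the 8192 Allen relations, the 188 pointisable ones generate $\mathcal B$, 42 generate $\mathcal S$, and the other 7962 generate $\mathcal A$.

***Proof:*** The seven relations contained in $\{b,m\}$ or in $\{bi,mi\}$ are pointisable. Let $R$ be any other relation. Let $\rho$ and $\kappa$ be the sets of rows and columns of its members, and let $E\subseteq\rho\times\kappa$ be the set of its members that lie in the grid.

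If $E=\rho\times\kappa$, then $R$ is pointisable. Indeed, restrict the row to $\rho$ and the column to $\kappa$. Then exclude each absent member of $\{b,m,bi,mi\}$ by one comparison of endpoints. If $E$ lacks only $e$, one bounded I-L-Set removes it, so $R\in\mathcal S$ by Theorem 2.

Conversely, suppose that $R\in\mathcal F\cup\mathcal S$. If row 1 is in $\rho$, then $X\setminus\{I^-\}$ is a cut. At this cut, both splicing conditions say that moving $I^-$ into the distant past preserves $R$. This move sends any member other than $b,m$ to the cell of row 1 in the same column. Since $R\not\subseteq\{b,m\}$, the set $E$ meets row 1. Exchanging $I$ and $J$ gives the same for row 3. Thus $E$ meets every row in $\rho$.

Every member $r$ of $E$ witnesses the cut $U=\{I^+,J^+\}$, and $r\triangleright_U t$ is the cell with the row of $r$ and the column of $t$. So $R\in\mathcal F$ implies $E=\rho\times\kappa$. By time reversal, $R\in\mathcal P$ implies the same.

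If $R\in\mathcal S$, the splices $t\triangleright_U t$ show that $E$ meets every column in $\kappa$. Moving $I^-$ or $J^-$ into the past then shows that $E$ contains all cells of $\rho\times\kappa$ in rows 1 and 3. By time reversal, it contains those in columns 1 and 3. Only $e$ can be missing.

It remains to count. Given $\rho$ and $\kappa$, we may add one of the three nonempty subsets of $\{b,m\}$ if $o\in\rho\times\kappa$, and likewise for $\{bi,mi\}$ and $oi$. The pointisable relations therefore number
$$7+(7^2+3\cdot4^2+3\cdot4^2+9\cdot2^2)=188.$$
If $e$ is the missing cell, both $\rho$ and $\kappa$ must contain the middle index and at least one other. This gives
$$3^2+3\cdot2^2+3\cdot2^2+9\cdot1^2=42$$
relations in $\mathcal S\setminus\mathcal B$. All remaining relations lie outside $\mathcal S\cup\mathcal F\cup\mathcal P$, and Theorem 8 completes the proof. ◊

For instance, $I\ne J$ generates $\mathcal S$, and $I\,\{b,bi\}\,J$ generates $\mathcal A$. Barber's introductory example is therefore complete for his model. It cannot be made binary with any number of hidden points, and every other I-L-Set can be expressed from it.

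## 6. Logical Expressions of Constraints

The shapes of Definition 6 describe the four proper sublanguages completely, even without hidden points.

**Theorem 11.** A relation belongs to $\mathcal B$, $\mathcal S$, $\mathcal F$ or $\mathcal P$ if and only if it is the solution set of a labeled network on the same points whose I-L-Sets are all local, all bounded, all forward or all backward, respectively.

***Proof:*** Sufficiency follows from Theorem 2, because a local set is both bounded and forward and $\mathcal B=\mathcal S\cap\mathcal F$. For necessity, we may assume that $R$ is nonempty and use the representations in the proof of Theorem 7.

The condition $\mathrm{Fwd}(x)$ fails exactly when there are disjoint sets $C\ni x$ and $Z$ such that:

- $|z-x|<L$ for $z\in C$, and $z-x\ge L$ for $z\in Z$;
- the values on $C$ lie outside the projection to $C$ of $R\wedge\bigwedge_{z\in Z}(z-x\ge L)$.

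The second item is a relation on $C$. Put it in disjunctive normal form. By the first item, all its intervals may be intersected with $[-2L,2L]$. Each disjunct, together with the first item, is then a forward I-L-Set. This proves the case $\mathcal F$, and time reversal gives $\mathcal P$. Taking only $Z=\emptyset$ describes the failure of $\mathrm{Win}(x)$ by local sets, which proves the case $\mathcal B$.

For $\mathcal S$, an assignment satisfying the skeleton constraints is outside $R$ exactly when it violates (e1) for every type $\tau$. For each type, violation is a finite disjunction of bounded elemental constraints. Choosing one disjunct per type, in all possible ways, gives the required bounded I-L-Sets. ◊

**Example 1.** Barber considers the dependency "if John drives to work, then Fred walks", where each means of transport has a bounded range of durations. When both trips end at the same time point, the I-L-Sets are local. They can then be replaced by hidden points, even if no clock times are given.

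Suppose instead that the trips have unrelated endpoints. The I-L-Sets are still bounded. However, Fred's trip can be placed long after a trip in which John drives, and then replaced by one in which Fred drives. This violates the dependency, so the relation is not in $\mathcal F$. It therefore generates exactly $\mathcal S$.

**Example 2.** The constraint $z\ge\min(x,y)$ forbids the forward set $\{x-z>0,\ y-z>0\}$. A solution with $y\le z$ witnesses the cut $\{x\}$, but a solution with $x\le z<y$ cannot be stretched there. Thus the constraint generates exactly $\mathcal F$. Symmetrically, $z\le\max(x,y)$ generates $\mathcal P$.

## 7. Alternative Temporal Contexts

Consider finitely many alternative contexts, each a consistent binary network on the same points. We take them to represent the union of their solution sets. By disjunctive normal form, every nonempty relation arises in this way. The class $\mathcal S$ arises when the contexts agree on which differences are bounded above.

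**Theorem 12.** A nonempty relation is in $\mathcal S$ if and only if it is represented by finitely many contexts with the same skeleton.

***Proof:*** Suppose that the contexts have a common skeleton. A cut of their union is a cut of one context, so it is final for all of them. By Theorems 1 and 6, each solution can be stretched at this cut within its own context.

Conversely, let $R\in\mathcal S$ have skeleton $\preceq$. The sets $R_\tau$ in the proof of Theorem 7 are consistent binary networks whose union is $R$. If $x\preceq y$, then $x-y$ is bounded above on each of them.

If $x\not\preceq y$, take a solution of type $\tau$ and shift it on the final set $\{z:x\preceq z\}$. By Theorem 6, large shifts remain in $R$ and so satisfy the skeleton constraints. They also satisfy (e1), because the conditions that cross the cut become vacuous and the others are unchanged. Thus $x-y$ is unbounded above on $R_\tau$, and every $R_\tau$ has skeleton $\preceq$. ◊

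## 8. Conclusions

Over unbounded rational time, I-L-Sets add three abilities to binary metric networks with hidden points. They can correlate two choices made arbitrarily far apart, let a choice impose a deadline, or let a choice impose a release time. Every relation outside the binary language expresses at least one of these, and any two express the whole labeled model. The resulting five languages can be recognized from splices of solutions or from the shapes of I-L-Sets, and translations into them need only polynomial size.

The classification assumes that all binary disjunctive constraints are available. We have not treated weaker base languages, such as those in which only bounded binary constraints may be disjunctive. Nor have we treated comparisons between two durations, which lie outside the labeled model. The least number of hidden points needed in Theorem 7 also remains to be determined.
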